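# Cartesian Sampling Theorems for Spherical Gauss-Laguerre Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^3$ with bandlimit $B$ in the spherical Gauss-Laguerre (SGL) basis is a polynomial of degree up to $2B-2$ in each variable. Tensor-product interpolation therefore asks for $2B-1$ nodes per axis. We show that $B$ arbitrary nodes per axis already determine such a function, unless $B=2$, and that fewer do not. Our main result gives, for every even $N\ge B$, the exact maximum number of zeros of a nonzero bandlimited function over all $N\times N\times N$ Cartesian grids with arbitrary spacing. The maximum is attained by concentric spheres or by parallel planes. In particular, on every grid with $2B$ nodes per axis, more than a third of the samples are nonzero, whereas the degree alone guarantees a fraction $1/B$. We also obtain an SGL Fourier transform from $B^3$ Cartesian samples ($B\neq2$) that takes $\mathcal O(B^4)$ operations after precomputation. These results concern exact data: for fixed $\theta>0$, we prove that recovery is exponentially ill-conditioned if some axis carries at most $(2-\theta)B$ nodes.

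## 1 Introduction

Generalized fast Fourier transforms are usually built on a sampling theorem whose nodes are adapted to the basis. This is so for the transform of Driscoll and Healy [1994] on the sphere, and for that of Leistedt and McEwen [2012] on the ball. Prestin and Wülker [2017] carried this approach over to the space $H=L^2(\mathbb R^3,\mathrm e^{-|x|^2}\mathrm dx)$ and the following orthonormal basis.

**Definition 1.1 (SGL basis functions).** For integers $|m|\le l<n$, let $H_{nlm}$ be the function
$$L_{n-l-1}^{(l+1/2)}(r^2)\,r^l\,Y_{lm}(\vartheta,\varphi),$$
normalized in $H$. Here $L_k^{(\alpha)}$ is a generalized Laguerre polynomial and $Y_{lm}$ a spherical harmonic. The functions with *bandlimit* $B$ form the space $V_B:=\operatorname{span}\{H_{nlm}:n\le B\}$, of dimension $\Omega:=B(B+1)(2B+1)/6$.

Their transform computes the coefficients of $f\in V_B$ in $\mathcal O(B^4)$ operations from $8B^3$ samples on a grid in spherical coordinates. They point out that in biomolecular docking, functions are sampled on Cartesian grids instead, with no guarantee of exactness. Wülker [2018] later developed approximate transforms for scattered nodes, with Cartesian data as one motivation. Any such method can recover $f$ only if the samples determine it. We are thus led to ask: *on how many points of a Cartesian grid can two different bandlimited functions agree?*

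**Definition 1.2.** A *Cartesian grid* of size $N_1\times N_2\times N_3$ is a set $X=X_1\times X_2\times X_3$ with arbitrary $X_s\subset\mathbb R$, $|X_s|=N_s$. We denote by $Z(N,B)$ the largest number of zeros that a nonzero $f\in V_B$ can have on a grid of size $N\times N\times N$.

The classical answer is in terms of the degree. A nonzero polynomial of degree $d$ has at most $dN^2$ zeros on such a grid [Schwartz, 1980; Zippel, 1979]. This bound has been refined by Alon and Füredi [1993] and Bishnoi et al. [2018], and, through leading monomials, by the footprint bound [Geil and Høholdt, 2000]. The footprint bound is sharp for spaces spanned by divisor-closed sets of monomials; see [Bhunia et al., 2026] for recent work.

However, $V_B$ is not spanned by monomials, and it contains $|x|^{2B-2}$. For cubic grids, the above results give uniqueness only if $N\ge 2B-1$, and then yield $Z(N,B)\le(2B-2)N^2$. We are not aware of earlier bounds that use the particular structure of $V_B$.

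In this paper, we prove that for all even $N\ge B$,
$$Z(N,B)=\max\{(B-1)N^2,\ 8\,W(B-1)\},\tag{1}$$
where $W(t)$ is the sum of the $t$ largest coefficients of $(1+z+\dots+z^{N/2-1})^3$ (Theorem 3.7). For example, $Z(2B,B)=8B^3-8\Omega$. We also determine all Cartesian grids, of any size, on which sampling is injective (Theorem 3.3). For the smallest of them we give a fast transform (Theorem 3.9), and we show that stable recovery needs asymptotically twice as many nodes per axis as uniqueness does (Theorem 3.10).

Sums of largest levels, such as $W(t)$, are familiar from Sperner theory [Erdős, 1945; de Bruijn et al., 1951]. The idea of obtaining them from the hard Lefschetz theorem is due to Stanley [1980]. Here, that theorem controls multiplication by powers of $|x|^2$. The main difficulty is that the leading form of a bandlimited function contains an arbitrary further factor. We handle this factor by combining Bézout's theorem with a unimodality theorem specific to three variables.

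Section 2 translates the problem into one about ranks of multiplication operators. Section 3 contains the sampling theorems, the transform, and the conditioning estimate. We evaluate (1) in Section 4 and close with a discussion in Section 5.

## 2 Bandlimited functions as polynomials

Let $\Pi:=\mathbb C[x_1,x_2,x_3]$, and let $\Pi_i$ be the space of *forms* (homogeneous polynomials) of degree $i$. We write
$$q:=x_1^2+x_2^2+x_3^2,\qquad a_i:=\dim\Pi_i=\binom{i+2}{2},$$
with $a_i:=0$ for $i<0$. The first step is to describe $V_B$ without special functions.

**Lemma 2.1.** *The space $V_B$ is the sum of the spaces $q^k\Pi_l$ with $k+l<B$. For $f\in V_B$ and $0\le D\le 2B-2$, the homogeneous part of $f$ of degree $D$ equals $q^kh$, where $k=\max\{0,D-B+1\}$, $h\in\Pi_l$, and $k+l<B$.*

*Proof.* Since $L_k^{(\alpha)}$ has degree $k$, the space $V_B$ is spanned by the products $q^kh$ with $h$ a harmonic form of degree $l$ and $k+l<B$. An arbitrary form of degree $l$ is a sum of terms $q^ih_{l-2i}$ with $h_{l-2i}$ harmonic. This proves the first claim. For the second, note that $2k+l=D$ and $k+l<B$ force $k\ge D-B+1$. ∎

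With a grid of size $N_1\times N_2\times N_3$, we associate the graded algebra
$$A:=\Pi/(x_1^{N_1},x_2^{N_2},x_3^{N_3})=\bigoplus_i A_i .$$
Passing to $A$ means deleting all monomials divisible by some $x_s^{N_s}$. In particular, $A_i=\Pi_i$ for $i<\min_s N_s$. For a form $F$, let $\operatorname{rk}F$ and $\ker F$ denote the rank and kernel of multiplication by $F$ on $A$. The next two lemmas are versions of the standard footprint argument.

**Lemma 2.2.** *Let $F$ be the highest-degree homogeneous part of a polynomial $f\neq0$. Then $f$ is nonzero on at least $\operatorname{rk}F$ points of $X$.*

*Proof.* Let $P_s(x_s):=\prod_{\xi\in X_s}(x_s-\xi)$. Reduction modulo $P_1,P_2,P_3$ preserves values on $X$, and a reduced polynomial is determined by these values. Choose forms $g_1,\dots,g_r$, $r=\operatorname{rk}F$, such that the $Fg_i$ are linearly independent in $A$.

Reduction replaces $x_s^{N_s}$ by terms of lower degree. Hence the reduction of $fg_i$ is the image of $Fg_i$ in $A$ plus terms of lower degree. The $fg_i$ are therefore linearly independent functions on $X$, and all of them vanish wherever $f$ does. ∎

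**Lemma 2.3.** *Let $N_1=N_2=N_3=N$, and let $h\neq0$ be a form of degree $l<N$. Then*
$$\operatorname{rk}h\ge (N-l)N^2,\qquad \dim(A_i\cap\ker h)\le a_{i-N+l}\quad\text{for } i<N .$$

*Proof.* Let $x^\alpha$ be the lexicographically leading monomial of $h$. The products $hx^\beta$ with $\beta_s<N-\alpha_s$ for all $s$ are independent in $A$, because their leading monomials are distinct and are not deleted. Their number is $\prod_s(N-\alpha_s)\ge(N-l)N^2$.

In degree $i$, at most $\sum_s a_{i-N+\alpha_s}$ exponents $\beta$ are excluded. The sequence $\nu\mapsto a_{i-N+\nu}$ is convex and vanishes at $\nu=0$, so it is superadditive. The sum is thus at most $a_{i-N+l}$. ∎

## 3 SGL sampling on Cartesian grids

By Lemmas 2.1 and 2.2, our task is to estimate $\operatorname{rk}(q^kh)$ from below. We first decide when this rank is positive, which gives a sampling theorem for complete grids. We then derive the sharp estimate, which covers grids with missing samples. The last two subsections deal with computation and conditioning.

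### 3.1 Sampling theorem for complete grids

Our first auxiliary result is the strong Lefschetz property of monomial complete intersections.

**Theorem 3.1 ([Stanley, 1980; Watanabe, 1987]).** *Let $C=\mathbb C[u_1,u_2,u_3]/(u_1^{M_1},u_2^{M_2},u_3^{M_3})$ and $\sigma=\sum_s(M_s-1)$. Multiplication by $(u_1+u_2+u_3)^k$ from $C_i$ to $C_{i+k}$ is injective if $2i+k\le\sigma$, and surjective if $2i+k\ge\sigma$.*

To apply it to the quadratic form $q$, we separate the monomials by parity. For $\epsilon\in\{0,1\}^3$, let $A^\epsilon$ be spanned by the $x^\beta$ with $\beta\equiv\epsilon \pmod 2$. Then $A$ is the direct sum of the $A^\epsilon$, and each of them is invariant under $q$.

**Lemma 3.2.** *Multiplication by $q^k$ is injective on $A_n\cap A^\epsilon$ whenever*
$$n+k\le\sum_{s=1}^3\left\lfloor\frac{N_s-1+\epsilon_s}{2}\right\rfloor .$$

*Proof.* We may assume $A^\epsilon\ne0$. With $u_s=x_s^2$, we have $A^\epsilon=x^\epsilon C$, where $M_s-1=\lfloor(N_s-1-\epsilon_s)/2\rfloor$. The form $q$ acts as $u_1+u_2+u_3$. Apply Theorem 3.1 with $2i=n-\epsilon_1-\epsilon_2-\epsilon_3$. ∎

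**Theorem 3.3 (Cartesian SGL sampling theorem).** *The functions in $V_B$ are determined by their values on a grid of size $N_1\times N_2\times N_3$ if and only if $N_1,N_2,N_3\ge B$ and we are not in the case $B=N_1=N_2=N_3=2$.*

*Proof.* If $N_s<B$, then $P_s\in V_B$ vanishes on the grid. A grid of size $2\times2\times2$ lies on a sphere, whose equation belongs to $V_2$.

In all other cases,
$$B-1\le\sum_s\lfloor (N_s-1)/2\rfloor .\tag{2}$$
For $B\ne2$ this follows from $B-1\le3\lfloor(B-1)/2\rfloor$, and for $B=2$ from $\max_s N_s\ge3$. Let $q^kh$, $h\in\Pi_l$, be the leading form of a nonzero $f\in V_B$. Since $l<B$, we have $h\ne0$ in $A$. By (2) and Lemma 3.2, also $q^kh\neq0$ in $A$. Lemma 2.2 shows that $f$ does not vanish on the whole grid. ∎

### 3.2 Sampling theorem for incomplete grids

Throughout this subsection, $N_1=N_2=N_3=N=2M$. Lemma 3.2 then gives
$$A_n\cap\ker q^k=0\quad\text{if } n+k\le 3M-3,\tag{3}$$
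$$A_n\cap\ker q^k\subset A^{(0,0,0)}\quad\text{if } n+k= 3M-2.\tag{4}$$

Let $w_i$ be the number of points of $\{0,\dots,M-1\}^3$ with coordinate sum $i$, so that $W(t)$ is the sum of the $t$ largest $w_i$. The sequence $w_0,\dots,w_{3M-3}$ is symmetric, and it is unimodal by Theorem 3.1.

**Lemma 3.4.** *For $0\le t<N$, we have $\dim\ker q^t=8W(t)$.*

*Proof.* Each of the eight spaces $A^\epsilon$ is a copy of $C$ with $M_1=M_2=M_3=M$. By Theorem 3.1, the kernel on each has dimension $\sum_{2i+t>3M-3}(w_i-w_{i+t})$. This telescopes to the sum of $t$ central terms of the sequence. ∎

Our second auxiliary result depends on there being only three variables.

**Theorem 3.5 ([Stanley, 1978, Sect. 4]).** *Let $\rho_0,\dots,\rho_c$, with $\rho_c\ne0$, be the dimensions of the homogeneous components of a graded Artinian Gorenstein quotient of $\Pi$. Then $\rho_i=\rho_{c-i}$ and $\rho_0\le\rho_1\le\dots\le\rho_{\lfloor c/2\rfloor}$.*

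If a form $F$ is nonzero in $A$, the theorem applies with
$$\rho_i=\dim FA_i,\qquad c=3N-3-\deg F.\tag{5}$$
Indeed, taking the coefficient of $(x_1x_2x_3)^{N-1}$ in $Fgg'$ defines a perfect pairing between degrees $i$ and $c-i$ of $A/\ker F$. This is the Gorenstein property.

We can now prove the central estimate. It says that no form $q^kh$ with $k+l=t$ has smaller rank than both $x_1^t$ and $q^t$.

**Lemma 3.6.** *Let $h\ne0$ be a form of degree $l$, let $F=q^kh$, and suppose that $t:=k+l<N$. Then*
$$\operatorname{rk}F\ge\min\{(N-t)N^2,\ \operatorname{rk}q^t\}.$$

*Proof.* The case $l=0$ is trivial, and the case $k=0$ is Lemma 2.3. Let $k,l\ge1$, so that $l\le2M-2$. Set
$$J:=\{g\in\Pi: gh=0\text{ in }A\},$$
and let $j\ge1$ be the least degree of a nonzero form in $J$. We distinguish four cases.

**Case 1: $t\le M$.** Each of the $M$ numbers $w_{M-1},\dots,w_{2M-2}$ is at least $w_{M-1}=M(M+1)/2\ge N^2/8$. Lemmas 2.3 and 3.4 therefore give
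$$\dim\ker F\le\dim\ker q^k+\dim\ker h\le 8W(k)+lN^2\le 8W(t)=\dim\ker q^t .$$

**Case 2: $j\le M$.** Choose a nonzero form $G\in J$ of degree $j$. We claim that $q$ does not divide $G$. If $G=qG'$, then $G'h$ lies in $\ker q$ and has degree $j-2+l\le3M-4$. By (3), $G'\in J$, contradicting the minimality of $j$.

As $q$ is irreducible, $G$ and $q^k$ have only finitely many common zeros in the complex projective plane. Some linear combination $Q$ of $x_1^N,x_2^N,x_3^N$ vanishes at none of them, and $Q\in J$. The forms $G,q^k,Q$ thus make up a regular sequence, and Bézout's theorem gives
$$\dim\Pi/(J+q^k\Pi)\le\dim\Pi/(G,q^k,Q)=j\cdot2k\cdot N\le kN^2 .$$
Since $hA\cong\Pi/J$ as $\Pi$-modules, Lemma 2.3 yields
$$\operatorname{rk}F=\operatorname{rk}h-\dim\Pi/(J+q^k\Pi)\ge(N-l-k)N^2 .$$

**Preparation for the remaining cases.** From now on, $t>M$ and $j>M$. Put $\mu:=3M-3-t$, so that
$$0\le M-2\le\mu\le2M-4 .$$
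Let $\rho_i:=\dim FA_i$ and $\delta_i:=\dim(J\cap\Pi_i)$. For $i\le\mu$, multiplication by $q^k$ is injective on $A_{i+l}$ by (3). Hence
$$\rho_i=a_i-\delta_i,\qquad i\le\mu .$$
In particular $F\ne0$ in $A$, and (5) holds with $c=2\mu+l+3$. By Theorem 3.5, the $l+2$ middle terms $\rho_{\mu+1},\dots,\rho_{\mu+l+2}$ are all at least $\rho_{\mu+1}\ge\rho_\mu$, and
$$\operatorname{rk}F\ge2\sum_{i\le\mu}(a_i-\delta_i)+(l+2)\rho_{\mu+1}.$$
For the form $q^t$ we have $c=2\mu+3$, so symmetry gives $\operatorname{rk}q^t\le2\sum_{i\le\mu+1}a_i$. It thus suffices to prove
$$(l+2)\rho_{\mu+1}-2\sum_{i\le\mu}\delta_i\ \ge\ 2a_{\mu+1}.\tag{6}$$

**Case 3: $M<j\le\mu$.** Here $\rho_\mu\ge\rho_M=a_M$. Set
$$D:=\mu-N+l+1=M-2-k\le M-3 .$$
By Lemma 2.3, $\delta_i\le a_{i-N+l}$ for $i\le\mu$. Since $\delta_j>0$, this implies $D\ge1$. It also implies $\delta_\mu\le a_{D-1}\le a_{M-4}$ and
$$\sum_{i\le\mu}\delta_i\le a_0+\dots+a_{D-1}=\frac{D+2}{3}\,a_{D-1}\le\frac{D+2}{3}\,\rho_\mu .$$
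Moreover, $l+2=D+1+N-\mu\ge D+5$. The left-hand side of (6) is therefore at least
$$\Bigl(D+5-\tfrac23(D+2)\Bigr)\rho_\mu\ge4\rho_\mu .$$
Adding the two lower bounds $a_M$ and $a_\mu-a_{M-4}$ for $\rho_\mu$, we obtain
$$2\rho_\mu\ge a_\mu+4M-2\ge a_\mu+\mu+2=a_{\mu+1}.$$
This proves (6).

**Case 4: $j>\mu$.** Now $\delta_i=0$ for $i\le\mu$, and $\rho_{\mu+1}\ge a_\mu$. As $a_{\mu+1}/a_\mu=(\mu+3)/(\mu+1)$, inequality (6) holds if $\mu\ge3$. It also holds if $\mu\ge1$ and $l\ge2$. Two situations remain.

If $\mu=0$ and $l\ge2$, then $M=2$, $l=2$, and $k=1$. By (4), $q$ is injective on $A_3=\Pi_3$. Thus $\rho_1=3$, and (6) holds.

Finally, let $l=1$ and $\mu\le2$. Suppose that $g\in\Pi_{\mu+1}$ and $Fg=0$ in $A$. By (4), the product $hg\in A_{\mu+2}=\Pi_{\mu+2}$ is a polynomial in $x_1^2,x_2^2,x_3^2$. For odd $\mu$, this forces $g=0$.

For even $\mu$, the forms of degree $\mu+2$ of this kind make up a space of dimension $a_{\mu/2+1}$. Two of the variables are coordinates on the plane $h=0$, so restriction to this plane has rank at least $\mu/2+2$ on that space. Its members divisible by $h$ therefore span at most $a_{\mu/2}$ dimensions, and $\rho_{\mu+1}\ge a_{\mu+1}-a_{\mu/2}$.

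For $\mu=0,1,2$, we conclude that $3\rho_{\mu+1}\ge6,18,21$, respectively, while $2a_{\mu+1}=6,12,20$. Again (6) holds. ∎

Together with Section 2, this gives our main result.

**Theorem 3.7 (Sampling with missing data).** *Let $N\ge B$ be even. Then*
$$Z(N,B)=\max\{(B-1)N^2,\ 8W(B-1)\}.$$
*Consequently, on any Cartesian grid of size $N\times N\times N$, every set of more than $Z(N,B)$ points determines the functions in $V_B$. On a suitable grid, some set of $Z(N,B)$ points does not.*

*Proof.* By Lemma 2.1, the leading form of a nonzero $f\in V_B$ is $q^kh$ with $t:=k+\deg h\le B-1$. By Lemmas 2.2, 3.4, and 3.6, $f$ has at most $\max\{tN^2,8W(t)\}$ zeros on the grid. Both terms increase with $t$, which proves the upper bound.

The first value is attained on every grid, by a product of $B-1$ distinct factors $x_1-\xi$ with $\xi\in X_1$. For the second, take
$$X_1=X_2=X_3=\{\pm\sqrt1,\pm\sqrt2,\dots,\pm\sqrt M\}.$$
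The sphere $q=i+3$ contains exactly $8w_i$ points of this grid. The product of the factors $q-i-3$ belonging to the $B-1$ largest $w_i$ lies in $V_B$ and has $8W(B-1)$ zeros on the grid. ∎

A product of $t$ equations of spheres or planes lies in $V_{t+1}$. Theorems 3.3 and 3.7 therefore have a purely geometric consequence, in the spirit of the hyperplane covering results of Alon and Füredi [1993].

**Corollary 3.8.** *For $N\ge3$, no grid of size $N\times N\times N$ can be covered by fewer than $N$ spheres and planes. For even $N$ and $t<N$, any $t$ spheres and planes cover at most $\max\{tN^2,8W(t)\}$ of its points, and equality occurs for a suitable grid.*

### 3.3 A fast Cartesian SGL Fourier transform

We now make Theorem 3.3 constructive. We count exact complex arithmetic operations and assume that data depending only on the grid are precomputed.

**Theorem 3.9.** *Let $B\ne2$. The SGL Fourier coefficients of $f\in V_B$ can be computed from its values on any Cartesian grid of size $B\times B\times B$ in $\mathcal O(B^4)$ operations.*

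*Proof.* We proceed in three steps.

*1) Division by $q^k$.* Let $h\in\Pi_l$ with $k+l<B$. We show that $h$ can be recovered from the image of $q^kh$ in $A$ in $\mathcal O(B^3)$ operations.

Consider one parity class $A^\epsilon=x^\epsilon C$. Choose a homogeneous Jordan basis for multiplication by $v=u_1+u_2$ on $\mathbb C[u_1,u_2]/(u_1^{M_1},u_2^{M_2})$. It has $\min\{M_1,M_2\}\le B$ chains. Accordingly, $C$ splits into at most $B$ degree-shifted modules of the form $\mathbb C[v,u_3]/(v^\nu,u_3^{M_3})$. In each of them, choose a homogeneous Jordan basis for $q=v+u_3$.

In a fixed degree, each of these two changes of basis is block diagonal up to permutation, with at most $B$ blocks of size at most $B$. They and their inverses can thus be applied in $\mathcal O(B^3)$ operations. In the final basis, $q^k$ is a shift along the chains. It is injective on $A_l=\Pi_l$ by (2) and Lemma 3.2, so $h$ is obtained by shifting back.

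*2) Recovery of the monomial coefficients.* Put $f^{(0)}:=f$, and let $f^{(s)}$ be the remainder of $f^{(s-1)}$ modulo $P_s(x_s)$. Then $f^{(3)}$ is the tensor-product interpolant of the data, which is found in $\mathcal O(B^4)$ operations.

Let $\pi_s$ delete the monomials divisible by $x_s^B$, and let a subscript $D$ denote the homogeneous part of degree $D$. Then
$$f^{(s)}_D=\pi_sf^{(s-1)}_D+e^{(s)}_D,\qquad s=1,2,3.\tag{7}$$
Here each of the $\mathcal O(B^2)$ coefficients of $e_D^{(s)}$ is a known linear combination of at most $B$ coefficients of $f^{(s-1)}$ in degrees above $D$.

We run through $D=2B-2,\dots,0$. If all parts of degree above $D$ are known, the $e_D^{(s)}$ are computed in $\mathcal O(B^3)$ operations, and (7) gives
$$\pi_3\pi_2\pi_1f_D=f_D^{(3)}-e_D^{(3)}-\pi_3e_D^{(2)}-\pi_3\pi_2e_D^{(1)} .$$
This is the image in $A$ of $f_D=q^kh$, with $k$ as in Lemma 2.1. Step 1 yields $h$. Then $k$ multiplications by $q$ yield $f_D$, and (7) yields $f_D^{(1)}$ and $f_D^{(2)}$. Each degree costs $\mathcal O(B^3)$ operations.

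*3) Conversion to the SGL basis.* In spherical coordinates,
$$x^\beta=r^{\beta_1+\beta_2+\beta_3}\cdot\sin^{\beta_1+\beta_2}\!\vartheta\,\cos^{\beta_3}\!\vartheta\cdot\cos^{\beta_1}\!\varphi\,\sin^{\beta_2}\!\varphi .$$
We index the monomials by $\beta_1$, $\beta_1+\beta_2$, and $\beta_1+\beta_2+\beta_3$, and sum over these indices in turn. This evaluates $f$ on the spherical product grid of Prestin and Wülker [2017] in $\mathcal O(B^4)$ operations. Their transform then returns the coefficients at the same cost. ∎

### 3.4 Conditioning

With $2B-1$ Gauss-Hermite nodes per axis, $|f|^2$ is integrated exactly for $f\in V_B$, so the weighted sampling map is an isometry. We close this section by showing that substantially smaller grids are unstable, wherever their nodes are placed.

**Theorem 3.10.** *Let $X$ be a Cartesian grid with $N_1\le 2B-2$, and put $\varepsilon:=\exp\bigl(-(2B-1-N_1)^2/(8B)\bigr)$. There is an $f\in V_B$ with*
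$$\|f\|_H^2\ge1-\varepsilon^2,\qquad \max_{x\in X}|f(x)|\,\mathrm e^{-|x|^2/2}\le(2B)^{3/2}\varepsilon .$$

*Proof.* For a unit vector $e$, let $\eta_{\nu,e}$ be the Hermite polynomial of degree $\nu$ in the variable $x\cdot e$, normalized in $H$. The Hermite generating function gives $\langle\eta_{\nu,e},\eta_{\nu,e'}\rangle_H=(e\cdot e')^\nu$.

The function $\eta_{\nu,e}$ is orthogonal to all polynomials of lower degree, so its SGL expansion only involves indices with $2n-l-2=\nu$. It is also invariant under rotations about $e$. By the addition theorem for spherical harmonics, the squared norm of its component with index $l$ is therefore the $l$th Legendre coefficient of $s^\nu$. For $l\equiv\nu\pmod 2$ and $l\le\nu$, this coefficient is
$$\frac{(2l+1)\,\nu!}{(\nu-l)!!\,(\nu+l+1)!!}=T_l-T_{l+2},\qquad T_l:=\frac{\nu!}{(\nu-l)!!\,(\nu+l-1)!!},$$
where $T_l:=0$ for $l>\nu$.

Let $\nu\le N_1$. The components with $n>B$ are those with $l\ge L:=2B-\nu$, and their total squared norm is $T_L$. Suppose that $L\le\nu$. For $l\le L-2$,
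$$\frac{T_{l+2}}{T_l}=1-\frac{2l+1}{\nu+l+1}\le\mathrm e^{-(2l+1)/(2B)}.$$
The initial value, $T_0$ or $T_1$ according to parity, is $1$. Hence $T_L\le\mathrm e^{-L(L-1)/(4B)}\le\varepsilon^2$. For $L>\nu$, this bound is trivial.

Now let $P:=P_1/\|P_1\|_H$, and let $f$ be its orthogonal projection onto $V_B$. Expand $P$ in the $\eta_{\nu,e_1}$, $\nu\le N_1$. The discarded parts for different $\nu$ are orthogonal, so $\|P-f\|_H\le\varepsilon$. This gives the first claim.

On $X$ we have $f=f-P$, and $f-P$ has degree below $2B$. Thus $(f-P)\mathrm e^{-|x|^2/2}$ is a combination of at most $(2B)^3$ orthonormal tensor-product Hermite functions. These are bounded by $1$ [Indritz, 1961], and the Cauchy-Schwarz inequality gives the second claim. ∎

## 4 Explicit values

We write $d(N,B):=N^3-Z(N,B)$ for the guaranteed number of nonzero samples.

For $N=2B$, the spherical term in (1) is the larger one, by the estimate in Case 1 of Lemma 3.6. Removing the $B-1$ central levels leaves $B$ levels at one end and $B-1$ at the other. Since $w_i=a_i$ for $i<B$, we obtain
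$$d(2B,B)=8\binom{B+2}{3}+8\binom{B+1}{3}=8\Omega>\tfrac13(2B)^3 .$$
Table 1 compares this with the bound $8B^2$ obtained from the degree.

| $B$ | $d(B,B)$ | $d(2B,B)$ | degree bound for $N=2B$ |
|---:|---:|---:|---:|
| 2 | 0 | 40 | 32 |
| 4 | 8 | 240 | 128 |
| 8 | 40 | 1 632 | 512 |
| 16 | 240 | 11 968 | 2 048 |
| 32 | 1 024 | 91 520 | 8 192 |
| 64 | 4 096 | 715 520 | 32 768 |

**Table 1.** Least number of nonzero samples of a nonzero bandlimited function, evaluated from (1). For $N=B$, the degree bound gives no information.

Now let $N\to\infty$ with $B\le N$ and $B/N\to\tau$. Along even $N$, the ratio $8W(B-1)/N^3$ tends to the volume of $\{u\in[0,1]^3:|u_1+u_2+u_3-3/2|\le\tau\}$. Odd $N$ are covered as well, because passing to subgrids shows that $d(N,B)$ is nondecreasing in $N$. Hence
$$\frac{Z(N,B)}{N^3}\longrightarrow
\begin{cases}
\frac32\tau-\frac23\tau^3, & 0\le\tau\le\frac12,\\[2pt]
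1-\frac13\left(\frac32-\tau\right)^3, & \frac12\le\tau\le\tau_*,\\[2pt]
\tau, & \tau_*\le\tau\le1,
\end{cases}$$
where $\tau_*=0.942\ldots$ is the root of $(3/2-\tau)^3=3(1-\tau)$ in $[1/2,1]$.

## 5 Discussion, conclusions, and open problems

With regard to uniqueness on Cartesian grids, $V_B$ behaves like the polynomials of degree $B-1$, apart from the single exception at $B=2$. With regard to stability, it behaves asymptotically like the polynomials of degree $2B-2$. The number of zeros lies between these two extremes. On large even grids, concentric spheres are extremal until the bandlimit reaches about $94\%$ of the number of nodes per axis, and parallel planes are extremal beyond that.

Theorem 3.7 can also be read as a guarantee for masked or corrupted volume data. On any grid with $2B$ nodes per axis, a bandlimited function remains determined after the loss of any $8\Omega-1$ samples. It also remains determined if up to $4\Omega-1$ samples at unknown positions are replaced by arbitrary values. The remaining samples must be exact in both statements. Similarly, Theorem 3.10 shows that the transform of Theorem 3.9 is unsuitable for noisy data at large bandlimits.

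Several questions remain. For odd $N$, we have determined $Z(N,B)$ only asymptotically. For grids with unequal sides, we have settled uniqueness but not the number of zeros. Finally, our extremal grid for spheres is equispaced in the squares of the coordinates. The upper bound holds on ordinary equispaced grids too, and it is attained there whenever planes are extremal, but we do not know the exact maximum on such grids in general.
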